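# The Statistical Dimension of Directed Acyclic Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

We compare the number of observations needed to estimate a latent variable model with the number needed for the mixed ancestral graph that represents it. Both are governed by integers read from a graph, so we begin with graphical vocabulary, using Figure 1 as an example.

A **mixed graph** has directed edges a → b and double-headed edges a ↔ b, and no directed cycles. If a → b, then a is a **parent** of b. If a ↔ b, then a is a **spouse** of b. A pair joined by edges of both kinds is a **bow**. For a set W of vertices, Pa(W) and Sp(W) are the sets of all parents and all spouses of members of W. The **ancestors** of v are v itself and the vertices with a directed path to v. A **district** is a connected component of the graph formed by the double-headed edges.

The two integers are δ and d, defined by

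$$\delta(v)=\min_{W\ni v}\big(|W\cup \mathrm{Sp}(W)|+|\mathrm{Pa}(W)\setminus W|\big),\qquad \delta=\max_v\delta(v),$$

$$d=\max_{D\text{ a district}}|D\cup \mathrm{Pa}(D)|.$$

Taking W to be a district shows that δ ≤ d. Without bows, δ(v) is one more than the number of arrowheads at v (Lemma 1).

    1 → 2 ↔ 3 ↔ 4 ← 5

**Figure 1**

| Vertex | Parents | Spouses | District | δ(v) |
|---|---|---|---|---|
| 1 | ∅ | ∅ | {1} | 1 |
| 2 | {1} | {3} | {2,3,4} | 3 |
| 3 | ∅ | {2,4} | {2,3,4} | 3 |
| 4 | {5} | {3} | {2,3,4} | 3 |
| 5 | ∅ | ∅ | {5} | 1 |

In Figure 1, δ = 3 and d = 5. In the chain 1 ↔ 2 ↔ ⋯ ↔ n with n ≥ 3, δ = 3 and d = n.

Let G be a directed acyclic graph (DAG) with a set O of n observed vertices, the others being latent. Call a directed path **hidden** if all its interior vertices are latent. The **projection** of G (Verma and Pearl 1990) is the mixed graph on O with these edges:

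- a → b, when there is a hidden path from a to b;
- a ↔ b, when some latent vertex has hidden paths to both a and b.

Parents, spouses, districts, δ(G) and d(G) refer to the projection unless we say otherwise.

Spirtes, Richardson and Meek (1997) associate with G a **mixed ancestral graph** MAG(G). It has no bows, it has the same d-separation relations among O as G, and any two vertices adjacent in the projection are adjacent in it. Conversely, a MAG M has a **canonical graph** G(M), in which each double-headed edge is replaced by a latent common parent. The projection of G(M) is M.

Suppose each observed variable takes values in [k] = {1,…,k}, where k ≥ 2. There are three models to distinguish.

- The **latent variable model** L_k(G) consists of the margins on O of distributions generated according to G. The latent variables may take values in any standard Borel spaces, and their number and conditional distributions are unrestricted.
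- The **equality model** E_k(G) consists of the distributions on [k]^O that satisfy every polynomial equation holding throughout L_k(G).
- The **independence model** I_k(G) consists of the distributions on [k]^O that satisfy the conditional independence relations entailed by MAG(G).

Thus L_k(G) ⊆ E_k(G) ⊆ I_k(G).

Write TV for total variation distance. For a set 𝓜 of distributions, let N(𝓜,ε) be the least number of independent observations from which some estimator P̂ achieves E TV(P̂,P) ≤ ε for every P in 𝓜. A sequence of models 𝓜_k has **statistical dimension** e if

$$\log N(\mathcal M_k,\varepsilon)/\log k\to e\quad\text{as }k\to\infty$$

for every fixed ε in (0, 1/20]. For example, the set of all distributions on e variables has statistical dimension e.

Earlier work measures these models by counting parameters. Spirtes, Richardson and Meek (1997) showed that a linear normal MAG model is a curved exponential family with one parameter for each vertex and each edge. Evans and Richardson (2014) parameterized the discrete independence models. Evans (2018) showed that L_k(G) has the same dimension as the nested Markov model of Richardson et al. (2023), which is defined by equalities alone. The remaining constraints are inequalities, such as that of Bell (1964); see Sachs et al. (2026) for recent work on deriving constraints. Inequalities do not affect a parameter count.

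Polynomial sample bounds are known for sparse DAGs in which all variables, latent ones included, have a bounded number of values (Dasgupta 1997). Unrestricted latent variables can be replaced by finite ones, but the general bounds on their ranges grow exponentially with n (Rosset, Gisin and Wolfe 2018). The sample bounds known to us for unrestricted latent variables use the district factorization of Tian and Pearl (2002), and are exponential in the size of a district (Acharya et al. 2018; Bhattacharyya et al. 2020, both concerned with interventions).

We will prove that the inequalities change the statistical dimension, and determine by how much.

- For every DAG G, the latent variable model has statistical dimension exactly δ(G), which can be computed by maximum flow. For the canonical graph of a MAG, this is one more than the largest number of arrowheads at a vertex (Theorem 2 and Corollary 1).
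- When δ is bounded, a number of observations polynomial in n, k and 1/ε suffices. This holds whatever the sizes of the districts, and even if G is unknown (Theorem 2).
- The equality model and the independence model have statistical dimension exactly d(G) (Theorem 3). For the chain on n four-valued variables and fixed ε ≤ 1/20, they require at least of order 2ⁿ observations, while of order n⁴ suffice for the latent variable model.
- Our upper bound is proportional to ε⁻⁴. For one MAG on four vertices and ε of order k^{−1/2} or larger, it is sharp in both k and ε up to a factor log k (Theorem 4).
- For real variables, under Hölder conditions and without bows, δ plays the part that the number of variables plays in ordinary density estimation, up to a factor ε⁻² log(1/ε) (Theorem 5).

These results concern the number of observations. We make no claim that the estimators can be computed quickly.

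Given a mixed graph on O, form a directed graph Γ as follows. Its vertices are the members a of O and new copies a′ of them. It has an edge a → b when a is a parent of b, and an edge a′ → b when a = b or a ↔ b. Paths that start at a copy correspond to the half-treks of Foygel, Draisma and Drton (2012).

**Lemma 1:** For each vertex v:

1. The minimum defining δ(v) is attained by a set of ancestors of v.
2. If Pa(v) and Sp(v) are disjoint, then δ(v) = 1 + |Pa(v)| + |Sp(v)|.
3. δ(v) is the largest number of directed paths in Γ from copies to v, no two of which share a vertex other than v.

**Proof.** For 1, let W* consist of the ancestors of v in W. A parent of W* that lies in W lies in W*. So Pa(W*)∖W* ⊆ Pa(W)∖W, and replacing W by W* increases neither term.

For 2, the two sets counted in the definition together contain {v} ∪ Pa(v) ∪ Sp(v), whatever W is. The choice W = {v} gives equality.

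For 3, Menger's theorem says that the largest number of paths equals the least size of a set S, not containing v, that meets every path from a copy to v. For any W containing v, the set

$$\{a' : a\in W\cup\mathrm{Sp}(W)\}\ \cup\ (\mathrm{Pa}(W)\setminus W)$$

is such an S, because it contains the last vertex outside W on each path. Conversely, given S, let W consist of the members of O that reach v in Γ by a path avoiding S, including v itself. Then S contains the displayed set. ∴

For an observed vertex t, put C_t = {t}. For a latent vertex t, let C_t be the set of observed vertices that t reaches by hidden paths. We ignore vertices with C_t empty. Note that v ∈ C_t implies C_t ⊆ {v} ∪ Sp(v).

**Lemma 2:** Every member of L_k(G) is the distribution of the solution X of equations

$$X_v=f_v\big(X_{\mathrm{Pa}(v)},\,(U_t: v\in C_t)\big),\qquad v\in O,\tag{1}$$

with independent U_t and measurable f_v taking values in [k].

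Conversely, attach independent random variables to the vertices and the double-headed edges of the projection. Suppose each X_v is a [k]-valued function of X_{Pa(v)}, the variable attached to v, and the variables attached to the double-headed edges at v. Then the distribution of X is in L_k(G).

**Proof.** Each vertex t of G can be generated as a measurable function of its parents in G and an independent uniform variable U_t (Kallenberg 2002, Lemma 3.22). Substituting for the latent vertices gives (1).

For the converse, let the variable attached to a ↔ b be generated by a latent vertex with hidden paths to a and b. Let the value of each latent vertex be the list of the variables it generates and the values of its parents in G. Each observed vertex then has access to all its arguments. ∴

The next lemma limits how much the observed variables can reveal about the U_t. For A ⊆ O, let U_A denote the collection of those U_t with C_t ⊆ A. Sums with P(x) in a denominator are over the x with P(x) > 0.

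**Lemma 3:** If P is the distribution of the solution of (1), then for every A ⊆ O,

$$\sum_x \frac{E\big[\Pr(X=x\mid U_A)^2\big]}{P(x)}\le k^{|A|}.$$

**Proof.** Let q(x) be the probability that the fixed vector x satisfies the equations (1) for all v outside A. None of those equations involves U_A, and all of them hold when X = x. Hence Pr(X = x | U_A) ≤ q(x). The expectation of Pr(X = x | U_A) is P(x), so the term for x is at most q(x).

By acyclicity, for each value of U and each x_A, the equations for the vertices outside A have exactly one solution. Hence the sum of q(x) over all x is k^{|A|}. ∴

Put m = nk. A **table system of order δ** assigns to each v in O two sets A_v, B_v ⊆ O with |A_v| + |B_v| ≤ δ, and a function

$$g_v:[m]^{A_v}\times[k]^{B_v}\to[k].$$

We require that in some ordering of O, each B_v precedes v. The **distribution** of the system is that of the solution of

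$$X_v=g_v(Y_{A_v},X_{B_v}),\qquad v\in O,$$

when Y is uniform on [m]^O. So a table system has one error term of bounded range for each observed variable, and no other latent variables. Its distribution need not belong to L_k(G).

We will approximate latent variable models by table systems. Averaging independent random approximations is Maurey's method (Pisier 1981), and replacing a random source by a random list of its values goes back to Wyner (1975). The step particular to this problem is to index the list for U_t by one coordinate for each member of C_t. This produces an array of the kind studied by Aldous (1981), whose variance can be computed as for a U-statistic (Hoeffding 1948). The inflation method (Navascués and Wolfe 2020) indexes in the opposite way, labelling copies of observed variables by copies of latent ones.

**Lemma 4:** Let P be in L_k(G), and let r be a positive integer. There are r table systems of order δ(G) whose distributions have an average Q̄ with TV(Q̄,P) ≤ (2r)^{−1/2}.

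**Proof.** Represent P by (1). For each t and each z in [m]^{C_t}, draw a copy U_t^z of U_t, all independently. For y in [m]^O, let X(y) be the solution of (1) when each U_t is replaced by the copy indexed by y_{C_t}. Define the random distribution

$$Q(x)=m^{-n}\,\big|\{y: X(y)=x\}\big|.$$

First we show that, whatever copies are drawn, Q is the distribution of a table system of order δ(G). For each v, choose a set W of ancestors of v attaining δ(v). Put A_v = W ∪ Sp(W) and B_v = Pa(W)∖W. The copies that enter the equations of the members of W are determined by y_{A_v}. Solving those equations in order expresses X_v(y) as a function of y_{A_v} and X_{B_v}(y). The members of B_v are proper ancestors of v, so the ordering condition holds.

Next we bound the variance of Q. Each X(y) has distribution P. So E Q(x) = P(x), and Q almost surely vanishes where P does. Suppose y and y′ agree exactly on the set A. They use the same copy of U_t if C_t ⊆ A, and independent copies otherwise. Therefore

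$$\Pr\big(X(y)=X(y')=x\big)=E\big[\Pr(X=x\mid U_A)^2\big].$$

The fraction of pairs (y,y′) that agree exactly on A is m^{−|A|}(1 − 1/m)^{n−|A|}. By Lemma 3,

$$\sum_x\frac{E[Q(x)^2]}{P(x)}\le\sum_{A\subseteq O}\Big(\frac km\Big)^{|A|}\Big(1-\frac1m\Big)^{n-|A|}=\Big(1+\frac{k-1}{m}\Big)^n<3.$$

Subtracting Σ P(x) = 1 gives Σ var Q(x)/P(x) < 2.

Finally, let Q̄ be the average of r independent versions of Q. Then

$$E\sum_x\frac{(\bar Q(x)-P(x))^2}{P(x)}<\frac 2r .$$

Choose a realization for which the sum is at most 2/r and Q̄ vanishes where P does. By the Cauchy–Schwarz inequality, TV(Q̄,P) ≤ ½(2/r)^{1/2}. ∴

Let L_{k,δ} be the union of L_k(G) over all DAGs G with observed set O and δ(G) ≤ δ. An **η-cover** of a model is a set of distributions that contains a point within total variation distance η of each member of the model.

**Theorem 1:** For 0 < η ≤ 1/2, L_{k,δ} has an η-cover of size K with

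$$\log K\le 2\,n^{\delta+1}k^{\delta}(\log k)/\eta^2 .$$

**Proof.** For each v there are at most (2n+1)^δ choices of (A_v,B_v), and at most $k^{m^\delta}$ choices of g_v. Since $(2n+1)^\delta\le 2^{2n\delta}\le k^{m^\delta}$, there are at most $k^{2nm^\delta}$ table systems of order δ. Take all averages of r of their distributions, where r = ⌈1/(2η²)⌉ ≤ η⁻², and apply Lemma 4. ∴

We pass to sample sizes by two standard arguments.

**Lemma 5:**

1. If 𝓜 has an (ε/6)-cover of size K, and all the distributions involved have densities with respect to one measure, then N(𝓜,ε) ≤ ⌈8 log(2K²)/ε²⌉.
2. Let μ be a probability measure. Let φ_1,…,φ_J be functions supported on disjoint sets of μ-measure 1/J, with |φ_j| ≤ 1, ∫φ_j dμ = 0 and ∫|φ_j| dμ = β/J. Let ε ≤ β/20 and η = 10ε/β. If 𝓜 contains P_τ = (1 + ηΣτ_jφ_j)μ for every τ in {−1,1}^J, then N(𝓜,ε) ≥ β²J/(1600ε²).

**Proof.** For 1, the minimum distance estimator over the cover satisfies TV(P̂,P) ≤ 3(ε/6) + 2Δ. Here Δ is the largest difference between empirical and true probability over a fixed family of at most K² events (Devroye and Lugosi 2001, Chapter 6). With N observations, Hoeffding's bound gives EΔ ≤ (log(2K²)/(2N))^{1/2}. This is at most ε/4 for the stated N.

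For 2, we have TV(P_τ,P_τ′) = ηβH(τ,τ′)/J, where H is Hamming distance. If H(τ,τ′) = 1, the Kullback–Leibler divergence is at most the chi-square divergence, which is at most 8η²/J because η ≤ 1/2. Suppose N ≤ J/(16η²). By Pinsker's inequality, the distributions of the two samples are then within total variation distance 1/2.

Assouad's lemma (Tsybakov 2009, Chapter 2) now says that every estimator τ̂ has E H(τ̂,τ) ≥ J/4 for some τ. Given P̂, let P_τ̂ be a nearest member of the family. Then TV(P_τ̂,P_τ) ≤ 2TV(P̂,P_τ), so E TV(P̂,P_τ) ≥ ηβ/8 > ε. ∴

For the lower bound, we find inside L_k(G) an unrestricted conditional distribution with δ − 1 arguments.

**Lemma 6:** Let p be a prime with 3 ≤ p ≤ k, and identify the field F of p elements with a subset of [k]. For each v there is a surjective linear map Λ from F^{O∖{v}} to F^{δ(v)−1} with the following property. L_k(G) contains every distribution in which X_{O∖{v}} is uniform on F^{O∖{v}} and the conditional distribution of X_v depends only on ΛX_{O∖{v}}.

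**Proof.** Take δ(v) paths as in Lemma 1. Discard the one that starts at v′, or an arbitrary one if none does. Call the rest π_1,…,π_{δ(v)−1}, and let π_j start at a_j′.

Form a subgraph of Γ on the vertices a and a′ with a ≠ v. Its edges are all the edges a′ → a, and the edges of the π_j that do not enter v. Give each edge a weight in F. Assign independent uniform values R_a in F to the vertices a′. Assign to each a ≠ v the weighted sum X_a of the values at the tails of its incoming edges. Let Z_j be the value at the vertex that precedes v on π_j.

Consider two determinants as polynomials in the weights.

- The first is that of the linear map from R to X_{O∖{v}}. It equals 1 when the edges a′ → a have weight 1 and the others have weight 0.
- The second is that of the matrix of coefficients of the R_{a_i} in the Z_j. Since the paths are disjoint, it equals 1 when the path edges have weight 1 and the others have weight 0.

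A directed path uses an edge at most once, so each weight enters each matrix linearly, multiplying a matrix of rank at most one. The product of the determinants is therefore a nonzero polynomial of degree at most two in each weight. As p ≥ 3, some weights in F make it nonzero. With these weights, X_{O∖{v}} is uniform and determines R linearly. Hence Z = ΛX_{O∖{v}} with Λ surjective.

Each a′ lies on at most one path. So R_a is needed only by a and at most one spouse of a, possibly v, and it can be attached to a or to a double-headed edge at a. Each Z_j is then either the value of a parent of v or a variable attached to a double-headed edge at v. Thus X_v may be drawn from any conditional distribution given Z, and Lemma 2 applies. ∴

**Theorem 2:** Let G be any DAG with n observed vertices, and let δ = δ(G). For k ≥ 3 and 0 < ε ≤ 1/20,

$$\frac{(k/3)^{\delta}}{1600\,\varepsilon^2}\ \le\ N(L_k(G),\varepsilon)\ \le\ N(L_{k,\delta},\varepsilon)\ \le\ \frac{1200\,n^{\delta+1}k^{\delta}\log k}{\varepsilon^4}.$$

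In particular, the latent variable model of G has statistical dimension δ(G).

**Proof.** The upper bound follows from Theorem 1 with η = ε/6 and part 1 of Lemma 5.

For the lower bound, choose v with δ(v) = δ. Let p be the largest prime not exceeding k, so that p ≥ 3 and p > k/2. Put ℓ = ⌊k/2⌋, and take Λ from Lemma 6. Let μ be uniform on F^{O∖{v}} × [2ℓ]. For z in F^{δ−1} and i in [ℓ], put

$$\varphi_{z,i}(x)=1\{\Lambda x_{O\setminus\{v\}}=z\}\,\big(1\{x_v=2i\}-1\{x_v=2i-1\}\big).$$

By Lemma 6, part 2 of Lemma 5 applies with β = 1 and J = p^{δ−1}ℓ ≥ (k/3)^δ. ∴

**Corollary 1:**

1. If M is a MAG, the latent variable model of G(M) has statistical dimension one more than the largest number of arrowheads at a vertex of M.
2. A class of DAGs admits a common bound on N(L_k(G),ε) that is polynomial in n, k and 1/ε if and only if δ is bounded on the class.
3. For k ≥ 3 and ε ≤ 1/20, a single estimator using 1200 n^{2b+2}k^{2b+1}(log k)/ε⁴ observations has expected error at most ε on every DAG whose MAG has maximum degree at most b.

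**Proof.** Statement 1 follows from Theorem 2 and Lemma 1, since M has no bows. Statement 2 follows from the two bounds of Theorem 2. For 3, parents and spouses in the projection are neighbors in the MAG, so the choice W = {v} gives δ(v) ≤ 2b + 1. ∴

We now turn to the models that omit the inequalities. The following construction uses random signs on a spanning tree, and is close in spirit to the tangent cone argument of Evans (2018).

**Lemma 7:** Let D be a district and S = D ∪ Pa(D). Let f be a sum of products Π_{w∈S} φ_w(x_w), in which each factor sums to zero over [k]. Then k⁻ⁿ(1 + f) satisfies every polynomial equation that holds on L_k(G).

**Proof.** A polynomial that vanishes on a segment vanishes on the whole line. So it suffices to show that k⁻ⁿ(1 + tf) is in L_k(G) for all small t > 0. Let the variables outside D be uniform and ignore their parents. If D = {v}, give X_v the conditional probabilities (1 + tf)/k.

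Otherwise, write f = Σ_{j=1}^J Π_{w∈S} φ_{j,w}(x_w). Assign each member of S∖D to one vertex of D of which it is a parent. For v in D, let ψ_{j,v} be the product of φ_{j,v} and the φ_{j,w} of the vertices w assigned to v.

Choose a spanning tree of double-headed edges in D. Attach to each tree edge a uniform index in [J] and a uniform sign, all independent. Let σ_v be the product of the signs on the tree edges at v. Put h_v = ψ_{j,v} if those edges all carry the same index j, and h_v = 0 otherwise. For small η > 0, give X_v the conditional probabilities (1 + ησ_vh_v)/k. These are nonnegative and sum to one over x_v. By Lemma 2, L_k(G) contains

$$k^{-n}\,E\prod_{v\in D}(1+\eta\sigma_vh_v).$$

Expand the product over subsets of D. A subset other than ∅ and D contains exactly one end of some tree edge, and the sign of that edge gives its term mean zero. The term for D vanishes unless all the indices agree. The distribution is therefore k⁻ⁿ(1 + η^{|D|}J^{1−|D|}f). ∴

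**Theorem 3:** Let G be any DAG with n observed vertices, and let d = d(G). For k ≥ 3 and 0 < ε ≤ 1/20,

$$\frac{\lfloor k/2\rfloor^{d}}{1600\,\varepsilon^2}\ \le\ N(E_k(G),\varepsilon)\ \le\ N(I_k(G),\varepsilon)\ \le\ \frac{1200\,n^{d+1}k^{d}\log k}{\varepsilon^4}.$$

So both models have statistical dimension d(G). Moreover, the smallest algebraic set containing L_k(G) has dimension between (k−1)^d and nk^d.

**Proof.** Order O so that parents precede their children. Let D_v be the district of v in the subgraph on v and its predecessors. Then v is d-separated from its other predecessors by (D_v ∪ Pa(D_v))∖{v} (Tian and Pearl 2002; Richardson 2003). Hence I_k(G) is contained in the model of a DAG without latent vertices in which each vertex has at most d − 1 parents. That model has at most nk^d parameters, and it has δ ≤ d. This gives both upper bounds.

Choose a district with |S| = d, where S = D ∪ Pa(D). The functions f of Lemma 7 form a vector space of dimension (k−1)^d, which gives the lower bound on the algebraic dimension.

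Now put ℓ = ⌊k/2⌋. Since L_{2ℓ}(G) ⊆ L_k(G), we have E_{2ℓ}(G) ⊆ E_k(G). Let μ be uniform on [2ℓ]^O, and for i in [ℓ]^S put

$$\varphi_i(x)=\prod_{w\in S}\big(1\{x_w=2i_w\}-1\{x_w=2i_w-1\}\big).$$

By Lemma 7 with 2ℓ in place of k, part 2 of Lemma 5 applies with β = 1 and J = ℓ^d. ∴

For the chain with k = 4, the parameter count is thus at least 3ⁿ. An estimator that is accurate on all distributions satisfying the equality constraints needs at least 2ⁿ/(1600ε²) observations. Yet O(n⁴/ε⁴) observations suffice for the latent variable model itself.

In a regular parametric model, the sample size grows as ε⁻². The next theorem shows that the ε⁻⁴ in Theorem 2 cannot be improved in general. For one graph, it also locates the accuracy at which the parameter count takes over.

**Theorem 4:** Let M be the MAG 1 → 2 ↔ 3 ← 4, for which δ = 3 and d = 4. There are absolute constants c, C > 0 such that for k ≥ 128 and 0 < ε ≤ 1/400,

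$$c\,\min\Big(\frac{k^3}{\varepsilon^4},\frac{k^4}{\varepsilon^2}\Big)\le N(L_k(G(M)),\varepsilon)\le C\,\min\Big(\frac{k^3\log k}{\varepsilon^4},\frac{k^4}{\varepsilon^2}\Big).$$

**Proof.** The upper bound follows from Theorem 2 and the fact that the empirical distribution of N observations has expected error at most ½(k⁴/N)^{1/2}.

For the lower bound, let F be a field of prime order p with k/4 < p ≤ k/2. Then p > 32. Put

$$\rho=400\varepsilon,\qquad h=\min(p,\lfloor\rho^{-2}\rfloor),\qquad \eta=\rho\sqrt h\le1,\qquad J=p^3h.$$

Fix a subset T of F with h elements. For an array τ of signs indexed by F × F × T × F, define P_τ as follows.

- X_1 = x and X_4 = y are independent and uniform on F.
- The latent parent of 2 and 3 is a uniform triple (a,i,j) in F × T × F.
- X_3 = j + iy.
- X_2 = (a,σ), where σ is a random sign with mean ητ(x,a,i,j).

For any real array w with the same indices, put z_w(x,a,b,y) = Σ_{i∈T} w(x,a,i,b−iy). Let μ be the uniform distribution of (x,(a,σ),b,y). Then P_τ has density 1 + ησz_τ/h with respect to μ.

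Norms of z_w are taken with respect to the uniform distribution on F⁴. Let ⟨·⟩ denote the average of an array, and let w̄(x,a,i) be the average of w over j. For i ≠ i′, the pair (b−iy, b−i′y) is uniform on F². So for fixed x and a, the cross terms of z_w² have total mean (Σ_i w̄)² − Σ_i w̄². It follows that

$$\|z_w\|_2^2\ge h\big(\langle w^2\rangle-\langle\bar w^2\rangle\big).\tag{2}$$

If τ is uniformly random, then E‖z_τ‖₄⁴ ≤ 3h² and E⟨τ̄²⟩ = 1/p. By Markov's inequality, at least half of all τ satisfy

$$\|z_\tau\|_4\le2\sqrt h\qquad\text{and}\qquad\langle\bar\tau^2\rangle\le4/p.$$

A Hamming ball of radius J/4 contains at most a fraction e^{−J/8} of all τ. So we can greedily select at least ½e^{J/8} arrays that satisfy these two conditions and differ pairwise in more than J/4 places.

Let w be the difference of two selected arrays. Then ⟨w²⟩ ≥ 1 and ⟨w̄²⟩ ≤ 16/p ≤ 1/2, so (2) gives ‖z_w‖₂² ≥ h/2. Also ‖z_w‖₄ ≤ 4√h. By Hölder's inequality,

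$$\|z_w\|_1\ge\|z_w\|_2^3\big/\|z_w\|_4^2\ge\sqrt h/46.$$

The two distributions are therefore at total variation distance η‖z_w‖₁/(2h) ≥ ρ/92. On the other hand, each selected P_τ has Kullback–Leibler divergence from μ at most η²‖z_τ‖₂²/h² ≤ 4ρ².

By Fano's inequality (Tsybakov 2009, Chapter 2), any rule for identifying τ from N observations errs, for some selected τ, with probability at least

$$1-\frac{4N\rho^2+\log2}{J/8-\log2}.$$

This is at least 1/2 when N ≤ J/(100ρ²). Apply it to the rule that chooses the selected P_τ nearest to P̂. When that rule errs, TV(P̂,P_τ) ≥ ρ/184. So the expected error is at least ρ/368 > ε. Hence N(L_k(G(M)),ε) ≥ p³h/(100ρ²), which has the stated order. ∴

Finally we consider real variables. Suppose that the latent vertices of G have no parents, as in a canonical graph. Let 0 < s ≤ 1, and let ‖·‖ be the maximum norm. Let H_s(G) be the set of margins on [0,1]^O that are generated according to G in such a way that:

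(i) the margin has a density q with |q(x) − q(x′)| ≤ ‖x − x′‖^s;

(ii) for each v and each value of its latent parents, changing the values of its observed parents from x to x′ changes the conditional distribution of X_v by at most ‖x − x′‖^s in total variation.

No smoothness in the latent variables is assumed. If the projection has only double-headed edges, condition (ii) is vacuous.

**Theorem 5:** Suppose the latent vertices of G have no parents and its projection has no bows. Let δ = δ(G) and 0 < s ≤ 1. There are c, C > 0, depending only on n and s, such that for all sufficiently small ε,

$$c\,\varepsilon^{-\delta/s-2}\le N(H_s(G),\varepsilon)\le C\,\varepsilon^{-\delta/s-4}\log(1/\varepsilon).$$

The upper bound also holds when there are bows.

**Proof.** For the upper bound, divide [0,1] into k = ⌈(12(n+1)/ε)^{1/s}⌉ equal intervals. Given P in H_s(G), obtain P′ by letting each observed variable see only the midpoints of the intervals that contain its observed parents. Couple the two systems one variable at a time, using the same latent values. By (ii), TV(P,P′) ≤ nk^{−s}.

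Under P′, the interval labels have a distribution in L_k(G). By (i), P is within k^{−s} of its own histogram. So P is within (n+1)k^{−s} ≤ ε/12 of a histogram whose cell probabilities are in L_k(G). Theorem 1 with η = ε/12 now gives an (ε/6)-cover by histograms, and part 1 of Lemma 5 gives the bound.

For the lower bound, Lemma 1 gives a vertex v for which S = {v} ∪ Pa(v) ∪ Sp(v) has δ elements. Put

$$\beta=(2/\pi)^\delta,\qquad \eta=10\varepsilon/\beta,\qquad \ell=\lfloor(2\pi\delta\eta)^{-1/s}\rfloor.$$

Divide [0,1]^S into J = ℓ^δ equal cubes. Let φ_j equal Π_{w∈S} sin(2πℓx_w) on the jth cube and zero elsewhere. For any signs τ_j, the function Φ = Στ_jφ_j is bounded by 1 and has Lipschitz constant at most 2πδℓ. Hence

$$\eta|\Phi(x)-\Phi(x')|\le2\pi\delta\eta\,(\ell\|x-x'\|)^s\le\|x-x'\|^s.$$

Let the variables other than X_v be independent and uniform, with each spouse of v copying a variable that it shares with v through a latent parent. Since Φ integrates to zero in x_v, we may give X_v the conditional density 1 + ηΦ. The displayed inequality gives (i) and (ii). Part 2 of Lemma 5, with μ uniform on [0,1]^O, completes the proof. ∴

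The exponent of k is now known for every DAG, but two questions remain open. We have determined the joint dependence on k and ε for the graph of Theorem 4, and in general our bounds differ by a factor ε⁻² log k for fixed n. We also do not know whether the power of n in Theorem 2 must grow with δ.
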